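# Monotone Metrics and Potential Neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lin and Jeon (2002) called a sample point a $k$-potential nearest neighbor ($k$-PNN) of a target point if some monotone metric puts it among the $k$ closest. We ask which *sets* of $k$ points can be the $k$ closest, how many such potential neighborhoods there are, and how far a nearest neighbor estimate can be moved by choosing the metric after seeing the responses. For $n$ points in dimension $d\ge2$, put $L=2^d\{\log(n/k)\}^{d-1}/(d-1)!$ and let $L\ll k\ll n$. We show that the logarithm of the number of potential neighborhoods is asymptotic to a constant times $k(L/k)^{1/d}$. The largest average of the noise over a potential neighborhood is asymptotic to a constant times $(L/k)^{1/d}$ for $d\geq3$, and has exact order $(L/k)^{1/2}\log^{3/4}(k/L)$ for $d=2$. The two problems have the same limit shape: almost all potential neighborhoods, as well as the one that overfits most, agree up to $o(k)$ points with the set of all $(k/L)$-PNN's. We also show that $k/(\log n)^{d-1}\to\infty$ is necessary and sufficient for consistency under every data-driven monotone metric with shrinking neighborhoods.

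*Key Words:* Adaptive estimation, layered nearest neighbors, limit shape, metric learning, random partial orders.

## 1 Introduction

The accuracy of a nearest neighbor method depends on its metric, and many methods learn the metric separately at each target point. See Friedman (1994) and Hastie and Tibshirani (1996). To relate such methods to random forests, Lin and Jeon (2002) introduced a large class of metrics, called monotone. They showed that the number of sample points that some monotone metric places among the $k$ nearest is of order $k(\log n)^{d-1}$. An estimate, however, is determined by all $k$ neighbors together. In this paper we study the sets of neighbors that monotone metrics can produce, and the statistical price of choosing among them.

Let $(\mathbf x_i,y_i)$, $i=1,\dots,n$, be independent observations from $Y=g(\mathbf X)+\epsilon$. Throughout, $d\ge2$ is fixed and $\mathbf X$ has a density $f$ bounded away from zero and infinity on $[0,1]^d$. The noise is independent of $\mathbf X$ and sub-Gaussian, with mean zero and positive variance. If $I$ is the set of the $k$ nearest neighbors of a target $\mathbf x_0$, then

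$$\hat g(\mathbf x_0)-g(\mathbf x_0)=\frac1k\sum_{i\in I}\{g(\mathbf x_i)-g(\mathbf x_0)\}+\frac1k\sum_{i\in I}\epsilon_i. \tag{1}$$

The last term is of order $k^{-1/2}$ when the metric does not depend on the responses. Otherwise it need not vanish even as $k\to\infty$.

**Example 1** *Let $g=0$ and let the responses be random signs. We will see that any $k$ of the 1-PNN's are the $k$ nearest neighbors under some monotone metric. About half of the 1-PNN's have response $+1$. Hence a suitable metric gives $\hat g(\mathbf x_0)=1$ for $k$ as large as a multiple of $(\log n)^{d-1}$.*

Several authors have considered neighborhoods that depend on the data. The consistency theorem of Stone (1977) allows weights that depend on the inputs, and Hatko (2015) treated families of distances selected without the labels of the sample. Biau and Devroye (2010) proved consistency of the average over all 1-PNN's. Wager and Walther (2015) allowed the responses to determine the leaves of a tree, and Bettinger, Portier, and Saumard (2025) allowed them to select a set from a Vapnik–Chervonenkis class. In these last two settings the noise term is $O_p\{(\log n/k)^{1/2}\}$. The balls of monotone metrics have infinite Vapnik–Chervonenkis dimension, and we show that this bound fails for them.

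The closest probabilistic work concerns all lower sets of $N$ random points in a cube, without a constraint on their size. The largest noise sum has order $N^{1-1/d}$ for $d\ge3$ (see Dudley, 1982), and order $N^{1/2}\log^{3/4}N$ for $d=2$ (Shor, 1986; Rhee and Talagrand, 1988; Leighton and Shor, 1989). Lifschitz and Pittel (1981) counted lower sets for $d=2$, in the form of monotone subsequences of a permutation. Our sets hold a vanishing fraction of the sample, and can spread over many aspect ratios at once. This produces the factor $L$ and determines the limit shape.

In Section 2 we characterize and count the potential neighborhoods. In Section 3 we find the largest value of the noise term in (1). Section 4 gives a uniform bound for weighted rules and the threshold for consistency. Section 5 contains a discussion, and the proofs are in Section 6.

## 2 Potential neighborhoods

Write $R(\mathbf a,\mathbf b)$ for the closed axis-parallel box with opposite vertices $\mathbf a$ and $\mathbf b$. Following Lin and Jeon (2002), a metric $\rho$ is monotone if $\rho(\mathbf a,\mathbf c)\le\rho(\mathbf a,\mathbf b)$ whenever $\mathbf c\in R(\mathbf a,\mathbf b)$.

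**Definition 1** *A set of sample points is a potential neighborhood of $\mathbf x_0$ if, under some monotone metric, its points are strictly closer to $\mathbf x_0$ than all other sample points.*

Put $\mathbf a\preceq\mathbf b$ if $\mathbf a\in R(\mathbf x_0,\mathbf b)$. A subset of a partially ordered set is a *lower set* if it contains every element below any of its members.

**Proposition 1** *The potential neighborhoods of $\mathbf x_0$ are exactly the lower sets of the sample under $\preceq$. Each is produced by a monotone metric that is locally a multiple of the Euclidean metric.*

A sample point is a $j$-PNN if and only if fewer than $j$ other sample points lie below it (Lin and Jeon, 2002, Proposition 1). In particular, the set of all $j$-PNN's is itself a potential neighborhood.

To control the first term in (1), one may want to confine the neighbors to a window $\|\mathbf x-\mathbf x_0\|_\infty\le r$. We allow any $r=r_n\in(0,1]$, where $r=1$ imposes no restriction. Let $\mathcal N_k$ be the family of potential neighborhoods of size $k$ inside the window. Define

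$$L=\frac{2^d}{(d-1)!}\Big(\log\frac{nr^d}{k}\Big)^{d-1},\qquad m=\frac kL,$$

and let $P$ be the set of $\lceil m\rceil$-PNN's in the window. In this section and the next we assume that

$$\mathbf x_0\in(0,1)^d\text{ is a continuity point of }f,\qquad nr^d/k\to\infty,\qquad m\to\infty. \tag{2}$$

For $r=1$ the two limits say that $(\log n)^{d-1}\ll k\ll n$.

**Theorem 1** *There are constants $a_d,c_d\in(0,\infty)$, depending only on $d$, such that under (2),*

$$\log|\mathcal N_k|=\{a_d+o_p(1)\}\,k^{1-1/d}L^{1/d}.$$

*For every $\delta\in(0,1]$, with probability tending to one, at most $|\mathcal N_k|^{1-c_d\delta^2}$ members $I$ of $\mathcal N_k$ satisfy $|I\triangle P|\ge\delta k$.*

Thus almost all potential neighborhoods are nearly the same set. That set is approximately the hyperbolic cross

$$nf(\mathbf x_0)\prod_j|x^{(j)}-x_0^{(j)}|\le m.$$

The reason is that the relevant part of the window splits into about $L$ equivalent cones with apex $\mathbf x_0$, one for each range of aspect ratios. A neighborhood with $v$ points in a cone has on the order of $v^{1-1/d}$ free choices along its boundary there. Since this function is strictly concave, it is best to put $m$ points in every cone.

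## 3 Adaptively chosen metrics

The largest value that a choice of metric can give to the noise term in (1) is

$$M_k=\max_{I\in\mathcal N_k}\frac1k\sum_{i\in I}\epsilon_i.$$

When $g$ is constant, the maximizing metric can be found from the data.

**Theorem 2** *There is a function $\gamma$, depending only on $d$ and the law of $\epsilon$, such that under (2),*

$$M_k=\{1+o_p(1)\}\,\gamma(m)/m.$$

*For $d\ge3$, $\gamma(m)=\tau m^{1-1/d}$ with $\tau\in(0,\infty)$. For $d=2$, $\gamma(m)$ is the expected largest noise sum over the coordinatewise lower sets of a Poisson process of intensity $m$ in the unit square, and $\gamma(m)\asymp m^{1/2}\log^{3/4}m$.*

*For every $\delta\in(0,1]$, with probability tending to one, every $I\in\mathcal N_k$ with $|I\triangle P|\ge\delta k$ has average noise at most $(1-c_d\delta^2)M_k$.*

The set $P$ does not depend on the responses, so its average noise is $O_p(k^{-1/2})=o_p(M_k)$. Therefore the maximizer obtains essentially all of its overfitting by exchanging a vanishing fraction of the points of $P$.

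**Example 1 (cont.)** *Take $k\asymp n^{2/(d+2)}$, the usual choice for Lipschitz regression. A fixed metric has noise of order $n^{-1/(d+2)}$. For $d=2$, choosing the metric from the data can increase this only by a power of $\log n$. For $d\ge3$ it can make the noise larger in order than $n^{-2/\{d(d+2)\}}$. This is so even if $r$ exceeds $(k/n)^{1/d}$ only by an arbitrarily slowly growing factor.*

## 4 Neighborhood size and consistency

Call weights $W_i\ge0$ with $\sum_iW_i=1$ *monotone at $\mathbf x_0$* if $\mathbf x_i\preceq\mathbf x_l$ implies $W_i\ge W_l$. Uniform weights on a potential neighborhood are monotone. So are the weights of a decreasing kernel in a monotone metric, and the voting weights of any axis-parallel forest grown on the original sample. Put $\Lambda=(\log n)^{d-1}$ and

$$\psi_2(t)=t^{-1/2}\log^{3/4}(e+t),\qquad\psi_d(t)=t^{-1/d}\quad(d\ge3).$$

**Theorem 3** *There is a constant $C$ such that, with probability $1-O(n^{-2})$,*

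$$\Big|\sum_iW_i\epsilon_i\Big|\le C\,\psi_d(k/\Lambda)$$

*simultaneously for all $\mathbf x_0\in[0,1]^d$, all integers $k\in[\Lambda,n]$, and all weights monotone at $\mathbf x_0$ with $\max_iW_i\le1/k$.*

By Theorem 2, this order is attained at a single target whenever $\Lambda\ll k\le n^{1-c}$ for some $c>0$. The bound gives a version of Stone's theorem for weights that depend on the responses. His condition $\max_iW_i\to0$ has to be strengthened by exactly the factor $\Lambda$.

**Theorem 4** *Let $g$ be continuous.*

*(a) Let the weights be monotone at $\mathbf x_0$ and depend on the data in any way. If $\Lambda\max_iW_i\to0$ and $\sum_iW_i\|\mathbf x_i-\mathbf x_0\|\to0$ in probability, then $\sum_iW_iy_i\to g(\mathbf x_0)$ in probability. If the conditions hold with a supremum over $\mathbf x_0$, the convergence is uniform.*

*(b) Let $\mathbf x_0\in(0,1)^d$ and $k/n\to0$. If $k/\Lambda\not\to\infty$, there is a data-driven monotone metric whose $k$ nearest neighbors all converge to $\mathbf x_0$ in probability, but whose estimate is inconsistent at $\mathbf x_0$.*

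## 5 Summary and discussions

Lin and Jeon (2002) found $(\log n)^{d-1}$ as a bound on the variance reduction of a non-adaptive forest. The same quantity is the number of neighbors needed to make an arbitrary choice of monotone metric harmless. Above this threshold, the set of all PNN's of a lower order describes both the typical neighborhood and the least favorable one.

Theorems 2 and 4(b) concern the worst choice of metric, and a particular algorithm may overfit much less. The dimension is fixed throughout. The constants $a_d$ and $\tau$ are given by formula (5) below, and we have no closed form for them.

## 6 Proofs

The letters $c,C$ denote positive constants that may change from line to line.

### 6.1 Proof of Proposition 1

A potential neighborhood is a lower set by monotonicity. Conversely, given a lower set $I$, define

$$\varphi(\mathbf a,\mathbf b)=\max_{i\notin I}\Big(1-\frac{\operatorname{dist}(\mathbf x_i,R(\mathbf a,\mathbf b))}{\delta}\Big)_++\frac{\|\mathbf a-\mathbf b\|}{1+\|\mathbf a-\mathbf b\|},$$

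where an empty maximum is zero. Let $\rho(\mathbf a,\mathbf b)=\min\{K\|\mathbf a-\mathbf b\|,\,2+\varphi(\mathbf a,\mathbf b)\}$, with $K$ larger than the Lipschitz constant of $\varphi$ in each argument.

The function $\rho$ is symmetric and monotone. Consider a sum $\rho(\mathbf a,\mathbf b)+\rho(\mathbf b,\mathbf c)$. If one term is of the Euclidean form, the triangle inequality holds because $\rho$ is $K$-Lipschitz in each argument. If neither is, the sum is at least $4>\rho(\mathbf a,\mathbf c)$. For small $\delta$ and then large $K$, we have $\rho(\mathbf x_0,\mathbf x_i)<3$ exactly when $i\in I$. ∎

### 6.2 Proof of Theorems 1 and 2

We use logarithmic coordinates, as in the study of multivariate maxima (Bai, Devroye, Hwang, and Tsai, 2005). The passage from flat to curved boundaries follows the general scheme of Deuschel and Zeitouni (1995) and Cohn, Kenyon, and Propp (2001).

Consider a Poisson process in $\mathbb R^d$, ordered coordinatewise, with independent marks distributed as $\epsilon$. For a region $S$ and a price function $\pi\ge0$, define

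$$\Phi^\pi(S)=\log\sum_Ie^{-\pi(I)}\quad\text{(counting case)},\qquad\Phi^\pi(S)=\max_I\{\epsilon(I)-\pi(I)\}\quad\text{(noise case)}.$$

Here $I$ ranges over the lower sets of the points in $S$, including the empty set, and $\pi(I)$ and $\epsilon(I)$ are sums over $I$. Write $\Phi=\Phi^0$, so that $0\le\Phi^\pi\le\Phi$. We treat the two cases together, using three properties.

* **(P1)** $\Phi^\pi$ is subadditive over disjoint regions, and additive over mutually incomparable regions.
* **(P2)** $E\Phi(S)$ is nondecreasing in $S$ and in the intensity.
* **(P3)** $\Phi$ is unchanged by strictly increasing transformations of the coordinates.

For (P2), send each lower set of the smaller process to the lower set it generates in the larger one. This map is injective, and the added marks have conditional mean zero. The other two properties are immediate.

Put $\alpha=1-1/d$. Let $b(N)=N^\alpha$ in the counting case and $b(N)=N\psi_d(N)$ in the noise case. We need four lemmas.

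**Lemma 1** *Let $S$ lie in a box, and let the intensity on $S$ be at most $N$ divided by the volume of the box. Then, for $0\le\theta\le2$,*

$$E\Phi(S)\le Cb(N),\qquad\log Ee^{\theta\Phi(S)}\le C\theta b(N)+C\theta^2N.$$

*The variance of $\Phi(S)$ is at most $Cb(N)$ in the counting case and $CN$ in the noise case. In both cases it is $o(b(N)^2)$ as $N\to\infty$.*

Proof: Divide the box into $q^d$ equal half-open cells. Given a lower set $D$ of the box, call a cell full if it lies in $D$, and a boundary cell if it meets $D$ without being full. Each diagonal of the grid in direction $\mathbf 1=(1,\dots,1)$ has at most one boundary cell, so there are at most $dq^{d-1}$ of them. The grid has at most $4^{q^{d-1}}$ lower sets, since each of its $q^{d-2}$ parallel planar slices is described by a lattice path. Hence there are at most $16^{q^{d-1}}$ patterns of full and boundary cells.

For the variances we use the Poincaré inequality for a Poisson process $\Pi$ (Last and Penrose, 2017), in the form

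$$\operatorname{var}F\le E\sum_{x\in\Pi}\{F(\Pi)-F(\Pi\setminus x)\}^2.$$

*Counting case.* Let $Z=e^{\Phi(S)}$. A lower set is determined by its pattern and a subset of the points in the boundary cells. For $N\ge1$, taking $q=\lceil N^{1/d}\rceil$ gives

$$EZ^2\le16^{2q^{d-1}}e^{3dq^{d-1}}\le e^{CN^\alpha}.$$

For $N<1$, counting all subsets gives $EZ^2\le e^{3N}$. Jensen's inequality yields the first two claims.

The variance bound adapts the argument for combinatorial entropies in Boucheron, Lugosi, and Massart (2000). Lower sets correspond bijectively to antichains. Let $p_x\le1/2$ be the fraction of antichains containing $x$. Deleting $x$ changes $\log Z$ by $\log(1-p_x)$, whose square is at most $p_x$. The sum of the $p_x$ is at most the largest size of an antichain, which is at most $\log_2Z$. Thus $\operatorname{var}\Phi\le2E\Phi$.

*Noise case.* Deleting a point changes $\Phi$ by at most the absolute value of its mark, which gives the variance bound. Next write the process as a superposition of $\lceil N\rceil$ independent identically distributed processes, and let $V_l$ be the sum of the absolute marks in the $l$-th. The corresponding martingale increment of $\Phi$ is bounded in absolute value by $U_l=V_l+EV_l$. Its conditional moment generating function is therefore at most

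$$1+\theta^2E(U_l^2e^{2U_l})\le1+C\theta^2N/\lceil N\rceil.$$

Hence $\log Ee^{\theta(\Phi-E\Phi)}\le C\theta^2N$.

It remains to bound the mean. For $N<1$ it is at most $NE|\epsilon|$. For $N\ge1$, by (P2) we may take the whole box with constant intensity.

Let $d\ge3$. Let $D_l$ be the union of the full cells for $q=2^l\le N^{1/d}$, with $D_{-1}=\emptyset$. The set $D_l\setminus D_{l-1}$ has expected count at most $2dN2^{-l}$, and takes at most $\exp(C2^{l(d-1)})$ values. We use

$$E\max_{j\le J}Z_j\le\theta^{-1}\Big(\log J+\max_j\log Ee^{\theta Z_j}\Big).$$

With $\theta=(2^{ld}/N)^{1/2}$, the expected largest noise sum over $D_l\setminus D_{l-1}$ is at most $CN^{1/2}2^{l(d-2)/2}$. These bounds sum to at most $CN^\alpha$. With $\theta=1$, the expected largest sum of absolute marks over the boundary cells at the last level is also at most $CN^\alpha$.

For $d=2$ we use the upright matching theorem (Shor, 1986; Rhee and Talagrand, 1988; Leighton and Shor, 1989). In its equivalent form under Hall's theorem, it states that for $N\geq2$ uniform points in a square with independent fair signs $\xi_i$,

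$$E\max_I\xi(I)\asymp N^{1/2}\log^{3/4}N.$$

For a Poisson number of points with mean $N\ge1$, the order is thus $b(N)$.

Let $\epsilon'$ be an independent copy of the marks. By Jensen's inequality, $E\Phi\le E\max_I(\epsilon-\epsilon')(I)$. This in turn is at most $2E\Phi$, since reflecting the square and taking complements shows that $\epsilon$ and $-\epsilon$ give the same $E\Phi$. Now write

$$\epsilon_i-\epsilon_i'=\xi_i\int_0^\infty1\{|\epsilon_i-\epsilon_i'|>t\}\,dt.$$

By thinning, the symmetrized expectation is at most $C\int_0^\infty b(N\Pr\{|\epsilon-\epsilon'|>t\})\,dt\le Cb(N)$. Conditioning on the points and signs shows that it is at least $E|\epsilon-\epsilon'|\,E\max_I\xi(I)$. Consequently, for the whole square,

$$E\Phi\asymp b(N),\qquad N\ge1. \tag{3}$$

This proves the lemma. ∎

For $u\in\mathbb R^d$ put $s=\sum_ju_j$ and $w=(u_j-s/d)_{j<d}$. Then $du=dw\,ds$, and

$$u\le u'\ \Rightarrow\ \|w'-w\|_\infty\le s'-s,\qquad\quad s'-s\ge d^2\|w'-w\|_\infty\ \Rightarrow\ u\le u'. \tag{4}$$

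Define the slab $G(\ell,H)=\{w\in[0,\ell)^{d-1},\ 0\le s<H\}$. Write $F_\lambda(S)$ for $E\Phi(S)$ under constant intensity $\lambda$.

**Lemma 2** *There is a function $\gamma$ with $\gamma\asymp b$ on $[1,\infty)$ such that, as $\lambda\to\infty$, $\gamma(t\lambda)/\gamma(\lambda)\to t^\alpha$ for each $t>0$, and*

$$\ell^{d-1}-o(1)\le F_\lambda(G(\ell,H))/\gamma(\lambda)\le(\ell+H)^{d-1}+o(1)$$

*for all fixed $\ell,H>0$.*

Proof: First exclude the noise case with $d=2$. Put $\gamma(\lambda)=\tau\lambda^\alpha$, where

$$\tau=\sup_{\ell,H>0}\frac{F_1(G(\ell,H))}{(\ell+H)^{d-1}}. \tag{5}$$

This is positive, and it is finite by Lemma 1. In the counting case it defines $a_d$. The upper bound follows by scaling. For the lower bound, fix $(\ell_0,H_0)$ nearly attaining the supremum. By (4), for large $\lambda$ the slab $G(\lambda^{1/d}\ell,\lambda^{1/d}H)$ contains $\lfloor\lambda^{1/d}\ell/(\ell_0+H_0)\rfloor^{d-1}$ mutually incomparable translates of $G(\ell_0,H_0)$. Apply (P1) and (P2).

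In the remaining case put $\gamma(\lambda)=F_\lambda([0,1]^2)$. The slab lies in a square of side $\ell+H$. It contains $\lfloor\ell/t\rfloor$ mutually incomparable open squares of side $t$ whenever $t\le H/2$. In view of (3), it therefore suffices to show that $\nu(\lambda)=\gamma(\lambda)/\sqrt\lambda$ is slowly varying. Let $\nu^*(\lambda)=\sup_{\lambda'\le\lambda}\nu(\lambda')$, which is finite and tends to infinity.

Let $1/\delta$ be an integer. The boundary of a lower set of the unit square crosses the vertical midline at a height in some $[y,y+\delta]$, with $y\in\{0,\delta,\dots,1-\delta\}$. The set then consists of $[0,\frac12]\times[0,y)$ and lower sets of two boxes with areas $(1-y)/2$ and $(y+\delta)/2$. Each area is at most $1/2$, and their square roots sum to at most $\sqrt{1+\delta}$. By the variance bound, maximizing over $y$ adds at most $C\sqrt\lambda/\delta$ to the largest mean. Thus

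$$\nu^*(\lambda)\le\sqrt{1+\delta}\,\nu^*(\lambda/2)+C/\delta.$$

Since $\delta$ is arbitrary, the nondecreasing function $\nu^*$ is slowly varying.

Packing squares along the antidiagonal gives $\gamma(\lambda)\ge\lfloor(\lambda/\lambda')^{1/2}\rfloor\gamma(\lambda')$. Hence $\nu(\lambda)\ge(1-\delta)\nu^*(\delta^2\lambda)$, and $\nu/\nu^*\to1$. ∎

Call $\phi:\mathbb R^{d-1}\to\mathbb R$ a *profile* if $s-\phi(w)$ is nondecreasing in every coordinate of $u$. Equivalently, $\{s\le\phi(w)\}$ is a lower set. Profiles are $d^2$-Lipschitz by (4). Let $Q=[0,1)^{d-1}$.

**Lemma 3** *Suppose that, as $m\to\infty$, the intensity is at most $\{1+o(1)\}me^s$ uniformly on bounded sets. For each profile $\phi$ and $\kappa>0$, and all small $\delta>0$, the tube $U=\{w\in Q,\ |s-\phi(w)|\le\delta\}$ satisfies*

$$\limsup_{m\to\infty}\frac{E\Phi(U)}{\gamma(m)}\le\int_Qe^{\alpha\phi(w)}dw+\kappa.$$

Proof: Let $\phi$ be differentiable at $w_0$. Let $u_0$ be the corresponding point of its graph, and let $p$ be the gradient of $u\mapsto s-\phi(w)$ there. Then $p_j\ge0$ and $\sum_jp_j=d$, so $\bar p=\prod_jp_j\le1$. Put $V_\zeta=\{\|w\|_\infty\le1/2,\ |p\cdot u|\le\zeta\}$, a set of volume $2\zeta$. We claim that

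$$\limsup_{\zeta\to0}\ \limsup_{\lambda\to\infty}F_\lambda(V_\zeta)/\gamma(\lambda)\le\bar p^{\,1/d}\le1. \tag{6}$$

If $\bar p>0$, apply the map $u_j\mapsto p_ju_j$. The intensity becomes $\lambda/\bar p$. On the image of $V_\zeta$ we have $|s|\le\zeta$, and $w$ lies within $O(\zeta)$ of a fixed parallelepiped of volume $\bar p$. The image is covered by $\{\bar p+o(1)\}\zeta^{-(d-1)/2}$ translates of $G(\sqrt\zeta,3\zeta)$. Lemma 2 gives the bound $\bar p\cdot\bar p^{-\alpha}$, as claimed.

If some $p_j=0$, cover $V_\zeta$ by $O(\zeta^{-(d-2)})$ boxes with $j$-th side $O(1)$ and other sides $\zeta$. Lemma 1 gives the bound $C\zeta^{-(d-2)+(d-1)\alpha}=C\zeta^{1/d}$. This proves (6).

Fix $\beta>0$, and choose $\zeta$ so that the inner limit in (6) is at most $1+\beta$. Over a sufficiently small cube $Q'$ of side $\ell$ centered at $w_0$, a sufficiently thin tube lies in $u_0+\ell V_\zeta$. By scaling, its contribution to the upper limit in the lemma is at most

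$$(1+\beta)\big(\ell^de^{\phi(w_0)+C\ell}\big)^\alpha\le(1+2\beta)\int_{Q'}e^{\alpha\phi}\,dw.$$

By the theorems of Rademacher and Vitali, finitely many disjoint cubes of this kind inside $Q$ cover all but measure $\beta$. Cover the remainder by finitely many small cubes of total measure at most $2\beta$. Over such a cube of side $\ell$, a thin tube lies in a box of side $C\ell$, and contributes at most $C\ell^{d-1}$ by Lemma 1. Here $C$ may depend on $\phi$ but not on $\beta$. Add the contributions using (P1) and (P2), and take $\beta$ small. ∎

We now consider the *column* $\mathcal C=\{w\in Q\}$ with intensity $me^sh(u)$, where $m\ge1$. The function $h$ lies between two fixed positive constants on $\Omega=\{u\le\omega\}$, for some $\omega\in\mathbb R^d$, and vanishes elsewhere. For $0\le\eta\le1/4$ we use the price

$$\pi(u)=(\alpha-\eta\operatorname{sgn}s)\,\gamma(m)/m\ \ge\ \gamma(m)/(4m).$$

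The function $v^\alpha-\alpha v$ has a nondegenerate maximum at $v=1$, and $\alpha-\eta\ge1/4$. Therefore

$$J(\eta):=\sup_{v\ge0}\{v^\alpha-\alpha v+\eta|v-1|-\eta\}\le1-\alpha-\eta+C_d\eta^2, \tag{7}$$

with $C_d\geq2$ depending only on $d$.

**Lemma 4** *(a) Let $\theta=c_1\gamma(m)/m$ for a small enough constant $c_1>0$. Then $\log Ee^{\theta\Phi^\pi(\mathcal C)}\le C\theta\gamma(m)$. If $s\le-i\le0$ on $\mathcal C\cap\Omega$, the bound improves to $C\theta\gamma(m)e^{-i/2}$.*

*(b) If $m\to\infty$ and $h\to1$ uniformly on $\mathcal C\cap\{s\le A\}$ for every $A$, then*

$$E\big[\Phi^\pi(\mathcal C)/\gamma(m)-J(\eta)\big]_+\to0.$$

Proof: (a) Write $\gamma=\gamma(m)$. We have $\theta\le1$, $\theta\gamma\ge c$ and $\theta^2m=c_1\theta\gamma$. Let $\mathcal C_i=\mathcal C\cap\{s\le i\}$. In the coordinates $e^{u_j}$ the intensity is $mh$, and $\mathcal C_i$ lies in a box of volume $e^{i+d}$. So Lemma 1 applies with $N=Cme^i$. Since $b(tN)\le t^{1/2}b(N)$ for $t\le1$, this gives the improved bound.

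Consider a lower set whose highest point lies in $\mathcal C_i\setminus\mathcal C_{i-1}$. By (4), it contains all points of $\mathcal C_{i-1-d^2}$, and it can exist only if that region lies in $\Omega$. For such integers $i$ put

$$Y_i=\Phi(\mathcal C_i)-\frac{\gamma}{4m}\,\#\mathcal C_{i-1-d^2},$$

where $\#$ counts the points in a region. For other $i$ put $Y_i=-\infty$. Classifying lower sets by their highest point gives, for every integer $A$,

$$e^{\theta\Phi^\pi(\mathcal C)}\le e^{\theta\Phi^\pi(\mathcal C_A)}+\sum_{i>A}e^{\theta Y_i}. \tag{8}$$

By the Cauchy–Schwarz inequality and Lemma 1, for $i\ge1$,

$$\log Ee^{\theta Y_i}\le\theta\gamma\,\big(Cie^{\alpha i}+Cc_1e^i-ce^i\big).$$

Choose $c_1$ small. The right side is then at most $-c'e^i$ for all $i$ beyond a constant $A_0$. Now (8) with $A=A_0$ and Lemma 1 prove (a).

(b) For $A\ge A_0$, (8) and $\Phi^\pi\geq0$ give

$$\Phi^\pi(\mathcal C)\le\Phi^\pi(K)+\Phi(\mathcal C_{-A})+\theta^{-1}\sum_{i>A}e^{\theta Y_i},\qquad K=\mathcal C_A\setminus\mathcal C_{-A}.$$

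The last two terms have expectation at most $C\gamma e^{-A/2}$.

Each lower set of the points in $K$, together with $\{s\le-A\}$, generates a region $\{s\le\phi(w)\}$ whose profile takes values in $[-A,A]$. The class of all profiles with such values is compact for uniform convergence on the closure of $Q$. Fix $\kappa\in(0,1)$. We can then choose profiles $\phi_1,\dots,\phi_q$, with tubes $U_l$ of half-width at most $\kappa$ satisfying Lemma 3, so that every graph in the class lies over $Q$ in some $U_l$.

A lower set assigned to $U_l$ contains every point of the part $K_l$ of $K$ below $U_l$, and no point above $U_l$. Hence

$$\Phi^\pi(K)\le\log q+\max_{l\le q}\{\Phi(U_l)-\pi(K_l)+\epsilon(K_l)\},$$

where $\epsilon(K_l)$ is omitted in the counting case. Each expression in braces has standard deviation $o(\gamma)$. This follows from Lemma 1, from $\operatorname{var}\pi(K_l)=O(\gamma^2/m)$, and from $m=o(\gamma^2)$ in the noise case. With $v=e^{\phi_l(w)}$, its mean divided by $\gamma$ is at most

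$$\int_Q\{v^\alpha-\alpha v+\eta|v-1|-\eta\}\,dw+Ce^A\kappa+Ce^{-A}+o(1).$$

The integral is at most $J(\eta)$. Let $m\to\infty$, then $\kappa\to0$, and then $A\to\infty$. ∎

We can now prove the two theorems.

*Division into columns.* Points in different open orthants around $\mathbf x_0$ are incomparable. In each orthant use the coordinates

$$u_j=\log|x^{(j)}-x_0^{(j)}|+d^{-1}\log\{nf(\mathbf x_0)/m\}.$$

The order $\preceq$ becomes the coordinatewise order. A Poisson process of intensity $nf$ in the window acquires intensity $me^sh$, where $h=f/f(\mathbf x_0)$ on a set $\Omega=\{u\le\omega\}$. Here $s(\omega)=T+O(1)$, with

$$T=\log(nr^d/m)\sim\log(nr^d/k)\to\infty.$$

The section of $\Omega$ at height $s$ is a simplex of $w$-volume $\{s(\omega)-s\}^{d-1}/(d-1)!$.

Partition each orthant into integer $w$-translates of $\mathcal C$. Call a column *good* if its part below height $\sqrt T$ lies in $\{u\le\omega-\sqrt T\,\mathbf 1\}$. On this last set $h\to1$ uniformly, by continuity of $f$. The volume formula gives three facts, with all orthants counted together.

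* There are $\{1+o(1)\}L$ good columns.
* Only $o(L)$ other columns meet $\Omega\cap\{s\ge-\sqrt T\}$.
* At most $C(T+i)^{d-1}$ columns meet $\Omega\cap\{s\ge-i\}$, for $i\geq0$.

Suppose a nonnegative quantity is $O(1)$ for every column, and $O(e^{-i/2})$ for columns whose intersection with $\Omega$ lies below height $-i$. Then its sum over the columns that are not good is $o(L)$. Applying this to expected counts divided by $m$, and using Chebyshev's inequality, we obtain for each fixed $t$,

$$\#\{s<t\}=\{e^t+o_p(1)\}k. \tag{9}$$

Let $B$ be the set of sample points in the window with $s<0$. The number of other sample points below a point of height $s$ is binomial with mean of order $me^s$. In a good column, for fixed $s$, the mean is $\{1+o(1)\}me^s$. So in good columns the probability of belonging to $P$ tends to $1\{s<0\}$ for $s\ne0$. In every column it is at most $\exp(-ce^s)$ for $s\ge C$. Dominated convergence and the summation above give

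$$E|P\triangle B|=o(k). \tag{10}$$

We transfer the Poisson estimates to the sample one column at a time. Since $\mathbf x_0$ is interior, a column has probability $p\le1-c$. The likelihood ratio of the sample to the Poisson process on that column, at a configuration of $j$ points, is

$$\frac{\Pr\{\operatorname{Poisson}(n-np)=n-j\}}{\Pr\{\operatorname{Poisson}(n)=n\}}\le C.$$

Thus the expectation of a nonnegative function of one column increases by at most a constant factor.

*Upper bound.* Apply Lemma 4(b) to the good columns. Its conclusion is uniform over them, since it holds along every sequence of good columns. Apply Lemma 4(a) and Jensen's inequality to the others. By (P1) and Markov's inequality, the sample in the whole window satisfies

$$\Phi^\pi\le L\gamma(m)\{J(\eta)+o_p(1)\}.$$

For $|I|=k$ we have

$$\pi(I)=\frac{\gamma(m)}m\big(\alpha k+\eta|B|-\eta|I\triangle B|\big).$$

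Fix $\delta\in[0,1]$, and consider the sets $I\in\mathcal N_k$ with $|I\triangle P|\ge\delta k$. By (7), (9) and (10), the logarithm of their number (in the counting case) or their largest noise sum (in the noise case) is at most

$$L\gamma(m)\{1+C_d\eta^2-\eta\delta+o_p(1)\}. \tag{11}$$

Take $\eta=\delta/(2C_d)$. The factor in braces becomes $1-\delta^2/(4C_d)+o_p(1)$.

*Lower bound.* Fix a small $\delta>0$ and put $H=\delta^2$. In one orthant reserve a cube of $\{\delta+o(1)\}L$ good columns. Let $I^*$ be the lower set generated by its points of height less than 1.

In every good column outside the $w$-neighborhood of radius 2 of this cube, place the same translate of $G(1-H,H)$, at heights $[-2H,-H)$. There are $\{1-\delta+o(1)\}L$ such patches. By (4) they are mutually incomparable and contain no point of $I^*$.

Choose any lower set in each patch. Let $I_0$ be the lower set generated by these choices and by all points of height less than $-2H$. By (9) and a similar count in the reserved columns, with probability tending to one, for all choices,

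$$|I_0|\le\#\{s<-H\}<k,\qquad|I_0\cup I^*|\ge\{e^{-2H}+(e-1)\delta+o_p(1)\}k>k.$$

Add points of $I^*\setminus I_0$ in increasing order of height until there are $k$ points. The result belongs to $\mathcal N_k$, and its intersections with the patches are the chosen sets.

In the counting case this shows that $\log|\mathcal N_k|\ge\sum\Phi(\text{patch})$. In the noise case choose the best set in each patch. The resulting neighborhood depends only on the inputs and the marks inside the patches. Its remaining marks therefore sum to $O_p(\sqrt k)=o_p(L\gamma(m))$, and so

$$kM_k\ge\sum\Phi(\text{patch})-o_p(L\gamma(m)).$$

Eventually the intensity on each patch is at least $me^{-3H}$. By (P2), Lemma 2 and the variance bound in Lemma 1,

$$E\big[e^{-3H\alpha}(1-H)^{d-1}-\Phi(\text{patch})/\gamma(m)\big]_+\to0$$

uniformly over the patches. This also holds for the sample, by the likelihood ratio bound. Hence $\sum\Phi(\text{patch})\ge\{1-C\delta-o_p(1)\}L\gamma(m)$.

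Since $\delta$ is arbitrary, this matches (11) with $\delta=0$ and proves both asymptotic formulas. The assertions about $P$ follow from (11), with $c_d=1/(8C_d)$. ∎

### 6.3 Proof of Theorem 3

Fix $\mathbf x_0$ and $k$. Use the columns of Section 6.2 in the noise case, now with $r=1$, $m=k/\Lambda$ and $\eta=0$. Uniformly in $\mathbf x_0$ we have $s(\omega)\le\log n+C$, so at most $C(\log n+i)^{d-1}$ columns meet $\Omega\cap\{s\ge-i\}$.

For the Poisson process the columns are independent. Thus (P1) and Lemma 4(a) give $Ee^{\theta\Phi^\pi}\le\exp\{C\theta\gamma(m)\Lambda\}$. Conditioning on a total of $n$ points costs a factor of at most $C\sqrt n$. Since $\theta\gamma(m)\ge c$ and $\Lambda\ge\log n$, there is a constant $C'$ such that, with probability $1-O(n^{-4d-3})$, all lower sets $I$ satisfy

$$|\epsilon(I)|\le\frac{\gamma(m)}m\,(|I|+C'k). \tag{12}$$

Here we have applied the argument to both $\epsilon$ and $-\epsilon$. This is allowed because Lemma 4(a) uses only $\gamma\asymp b$.

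Take a union bound over $k$ and over targets in a grid of mesh $n^{-4}$. With probability $1-O(n^{-2})$, in each coordinate the sample values and the endpoints 0 and 1 are more than $2n^{-4}$ apart. Then every open cell cut out by the coordinate hyperplanes through the sample points contains a grid point. The order on the sample is the same for all targets in such a cell. A target on the boundary of the cell only adds order relations, and so has no new lower sets. Hence (12) holds for all targets.

For monotone weights, the sets $I_t=\{i:W_i>t\}$ are lower sets, and $\int_0^{1/k}|I_t|\,dt=1$. Therefore

$$\Big|\sum_iW_i\epsilon_i\Big|\le\int_0^{1/k}|\epsilon(I_t)|\,dt\le(1+C')\frac{\gamma(m)}m\le C\psi_d(k/\Lambda).\qquad∎$$

### 6.4 Proof of Theorem 4

Part (a) follows from Theorem 3 with $k=\lfloor1/\max_iW_i\rfloor$ and the uniform continuity of $g$.

For (b), pass to a subsequence on which $k\le C\Lambda$, and let $r=n^{-1/(2d)}$. Let $N_1$ be the number of 1-PNN's in one orthant of the window. For each fixed $a>0$, the simplex volume formula gives

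$$n\int_{[0,r]^d}\exp\Big(-an\prod_jz_j\Big)dz\asymp\Lambda.$$

Hence $EN_1\asymp\Lambda$. Two boxes with probabilities $\mu_1$ and $\mu_2$ are both missed by $n-2$ points with probability at most $\exp\{-(n-2)(\mu_1+\mu_2)/2\}$. The same integral then gives $EN_1^2\le C\Lambda^2$. By the Paley–Zygmund inequality, $\Pr(N_1\ge c\Lambda)\ge c$.

On this event form $q=\min(k,\lfloor c\Lambda/2\rfloor)$ disjoint pairs of these points, using only the inputs. Keep the point with the larger response in each pair. Add the $k-q$ points of another orthant that are closest to $\mathbf x_0$ in Euclidean distance. This is a lower set, so Proposition 1 supplies a metric. Whenever the construction is unavailable, use the Euclidean metric. In both cases all neighbors converge to $\mathbf x_0$ in probability.

The ratio $q/k$ is bounded away from zero. Given inputs for which the construction is used, the error has bounded second moment, and its mean is

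$$(q/k)\,E\max(\epsilon_1,\epsilon_2)+o_p(1).$$

Since $E\max(\epsilon_1,\epsilon_2)>0$, the error exceeds a positive constant with probability bounded away from zero. ∎
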